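\documentclass[a4paper,UKenglish,cleveref]{lipics-v2019}
\nolinenumbers
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ham}{\mathrm{Ham}}

\title{Sign-Consistent Compression of Inner Products with Firing Thresholds: The Exponent Is 3/2}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Sign-Consistent Compression with Firing Thresholds}
\authorrunning{Claude}
\Copyright{Claude}

\begin{document}
\maketitle

\begin{abstract}
Sign-consistent matrices model synapses that obey Dale's law. To preserve the inner products of $N$ points in the unit ball up to a small fixed additive error, such a matrix needs about $\log^2N$ rows in the worst case, while an unconstrained matrix needs only $O(\log N)$.

We show that this barrier falls when each output neuron applies a monotone activation function to its input. For large $N$ and additive error $(\log\log N)^{-2}\leqslant\epsilon\leqslant\epsilon_0$, the number of neurons needed for the worst point set is
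\[
e^{\Theta(1/\sqrt{\epsilon})}\cdot\frac{\log^{3/2}N}{\log\log N}.
\]
The upper bound uses sparse, data-independent wiring and activations with a threshold and saturation. The lower bound allows any sign-consistent weights and any monotone activations, chosen with knowledge of the data.

We also prove that a) with no inhibition, for small fixed $\epsilon$ and polynomially many points, $n$ inputs compress to $\sqrt n$ neurons up to a logarithmic factor, and no further, whereas linear maps need $\Omega(n)$, and b) the exponent $3/2$ also governs binary neurons that must tell near pairs from far pairs at a fixed coarse resolution.
\end{abstract}

\section{Introduction}

\subsection{Johnson-Lindenstrauss Transform}

The lemma of Johnson and Lindenstrauss~\cite{JL} says that the geometry of $N$ points fits into $O(\epsilon^{-2}\log N)$ dimensions. We are interested in its form for inner products.

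\begin{definition}[Faithful map]
Let $\X$ be a subset of the Euclidean unit ball of $\R^n$. A map $f:\R^n\to\R^d$ is \emph{$\epsilon$-faithful} on $\X$ when
\begin{align}\label{eq:faithful}
|\langle f(x),f(y)\rangle-\langle x,y\rangle|\leqslant\epsilon
\end{align}
for all $x,y\in\X$, including $x=y$.
\end{definition}

A scaled Gaussian matrix with $d=O(\epsilon^{-2}\log(1/\delta))$ rows satisfies \eqref{eq:faithful} for any given pair with probability $1-\delta$. Taking $\delta=N^{-2}$ handles all pairs at once. For small fixed $\epsilon$, a volume argument shows that non-linear maps also need $d=\Omega(\log N)$; see~\cite{LN,AK} for the dependence on $\epsilon$. Thus, without constraints, non-linearity does not improve the dependence on $N$.

\subsection{Neuroscience Constraints and Firing Thresholds}

Ganguli and Sompolinsky~\cite{GS} proposed random projections as a model of pathways in which many neurons converge on few. By Dale's law a neuron either excites all its targets or inhibits them all. The connectivity matrix must therefore be \emph{sign-consistent}: each column is entirely non-negative or entirely non-positive. Allen-Zhu, Gelashvili, Micali and Shavit took preservation of correlations as the biological requirement and found the cost of this constraint for linear maps.

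\begin{theorem}[Linear sign-consistent maps~\cite{AGMS}]\label{thm:agms}
Fix a small $\epsilon>0$, let $\delta$ be small enough and put $k=\log(1/\delta)$. There is a random sign-consistent matrix with $O(k^2)$ rows and $O(k)$ non-zeros per column which satisfies \eqref{eq:faithful} for each pair in the unit ball with probability $1-\delta$. When $\log n=\Omega(k)$, every such distribution needs $\Omega(k^2/\log k)$ rows.
\end{theorem}

They also showed that linear maps without inhibition need $\Omega(n)$ rows. Jagadeesan~\cite{Jag} simplified the upper bound and obtained tradeoffs between dimension and sparsity. Skorski~\cite{Sko} proposed an analysis through moment generating functions.

Our starting point is the biological discussion in~\cite{Sko}. It recalls that a neuron sums its inputs and fires once the sum passes a threshold. The theorems in all three papers concern only the sums $Ax$. The next brain area, however, receives the responses to these sums. We add this step to the model.

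\begin{definition}[Dale layer]
A \emph{Dale layer} with $d$ neurons is a map
\[
f(x)=\big(h_1((Ax)_1),\ldots,h_d((Ax)_d)\big),
\]
where $A$ is a sign-consistent $d\times n$ matrix and the activations $h_i:\R\to\R$ are non-decreasing. The layer is \emph{excitatory} if $A\geqslant0$ entrywise, and \emph{binary} if $h_i(z)=\mathbf 1[z>\tau_i]$ for some thresholds $\tau_i$.
\end{definition}

Thresholded projections are well studied as binary embeddings~\cite{Cha,PV,DM,Smo}, but those constructions use both signs within a column. The model of fly olfaction in~\cite{DSN} has non-negative synapses, but it expands the dimension and selects the most active outputs by a global competition. To our knowledge the following has not been addressed.

\begin{quote}
\textbf{Challenge } Find how many neurons a Dale layer needs to preserve inner products.
\end{quote}

\subsection{Contribution}

\subsubsection{Results}

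Logarithms are natural, and $c,C$ are positive universal constants which may change from line to line. Our first result goes below the lower bound of \Cref{thm:agms} by a factor of order $\sqrt k$, for the same guarantee \eqref{eq:faithful} and fixed $\epsilon$.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $n\geqslant1$, $\epsilon\in(0,1)$ and $k=\log(1/\delta)\geqslant3$. There is a random Dale layer with
\[
d\leqslant e^{C/\sqrt\epsilon}\,\frac{k^{3/2}}{\log k}
\]
neurons which satisfies \eqref{eq:faithful} for each pair $x,y$ in the unit ball with probability at least $1-\delta$. Its matrix has entries in $\{0,\pm1\}$, and each column has at most $e^{C/\sqrt\epsilon}k/\log k$ non-zeros in expectation.
\end{theorem}

The exponent $3/2$ and the denominator are optimal. So is the form of the dependence on $\epsilon$, until the bound reaches the quadratic one.

\begin{theorem}[Lower bound]\label{thm:lower}
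For every large enough $N$ there is a set $\X$ of at most $N$ points in the unit ball of $\R^N$ such that, for every $0<\epsilon\leqslant1/1600$, every Dale layer which is $\epsilon$-faithful on $\X$ has
\[
d\geqslant c\,\min\left\{e^{c/\sqrt\epsilon},\sqrt{\log N}\right\}\frac{\log^{3/2}N}{\log\log N}.
\]
\end{theorem}

By a union bound, \Cref{thm:lower} with $N=\lfloor\delta^{-1/2}\rfloor$ also applies to random layers as in \Cref{thm:upper}, provided $n\geqslant N$. In the other direction we can use \Cref{thm:upper} with $\delta=N^{-2}$. This gives

\begin{corollary}[Optimal number of neurons]\label{cor:main}
Let $d(N,\epsilon)$ be the least $d$ such that every $N$-point subset of a Euclidean unit ball has an $\epsilon$-faithful Dale layer with $d$ neurons. There is a universal $\epsilon_0>0$ such that, for large $N$ and $(\log\log N)^{-2}\leqslant\epsilon\leqslant\epsilon_0$,
\[
d(N,\epsilon)=e^{\Theta(1/\sqrt\epsilon)}\,\frac{\log^{3/2}N}{\log\log N}.
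\]
For large $N$ and $\epsilon\leqslant c(\log\log N)^{-2}$ we have $d(N,\epsilon)\geqslant c\log^2N/\log\log N$.
\end{corollary}

Thresholds also make compression possible with no inhibition at all.

\begin{theorem}[No inhibition]\label{thm:exc}
For $n,\epsilon,\delta$ as in \Cref{thm:upper}, a random excitatory layer with $d\leqslant e^{C/\sqrt\epsilon}\sqrt n\log(1/\delta)$ satisfies \eqref{eq:faithful} for each pair in the unit ball with probability at least $1-\delta$. Conversely, for large $n$ there are $2n+2$ points in the unit ball of $\R^n$ on which every $(1/1600)$-faithful excitatory layer has $d\geqslant c\sqrt n$.
\end{theorem}

Finally we treat all-or-none spikes, compared in the Hamming distance $\Ham$.

\begin{theorem}[Binary neurons]\label{thm:binary}
\begin{enumerate}[(i)]
\item For $\epsilon\in(0,1)$ and any set $\X$ of $N\geqslant5$ points in the unit ball, there are a binary Dale layer $f$ with at most $e^{C/\epsilon}\log^{3/2}N$ neurons and a scale $\lambda>0$ such that for all $x,y\in\X$
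\[
\tfrac12\|x-y\|^2-\epsilon\leqslant\lambda\,\Ham(f(x),f(y))\leqslant2\|x-y\|+\epsilon.
\]
\item For $\rho\in(0,1)$ and $N\geqslant N_0(\rho)$ there is a set of at most $N$ points in the unit ball of $\R^N$ with the following property. If a binary Dale layer gives every pair at distance $\rho$ a smaller Hamming distance than every pair at distance $\sqrt2$, then $d\geqslant c\rho\log^{3/2}N/\log\log N$.
\end{enumerate}
\end{theorem}

For $\epsilon=1/5$ and $\rho=1/4$ the layer in (i) meets the requirement in (ii), so the two bounds match up to a factor of order $\log\log N$.

\begin{remark}[Scope]
The error in \eqref{eq:faithful} is additive and the inputs are bounded. For linear maps this is equivalent to a relative error in norms, but for our layers we claim no relative error for very close pairs. Graded outputs take both signs, as in the linear model, and can be read as deviations from a baseline rate. Our activations depend on $\epsilon$. The constants are large, so the gain is asymptotic.
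\end{remark}

\subsubsection{Proof Outline}

Suppose each neuron is connected to a fraction $\varphi$ of the inputs. With probability about $\delta$, some $k$ given inputs all have the same sign. The unit vector spread evenly over them then shifts the input of \emph{every} neuron by about $\varphi\sqrt k$. A linear layer adds up the squares of these shifts, which forces $\varphi\lesssim1/k$. This is the obstruction of~\cite{AGMS}. A neuron with a constant threshold ignores the shift as long as $\varphi\lesssim1/\sqrt k$, and this is the source of our gain.

A threshold also erases small coordinates of the input. We therefore use one population of neurons for each scale of coordinates, and pass a growing coordinate gradually from one population to the next. The handover must be slow, which costs the factor $e^{C/\sqrt\epsilon}$.

For the lower bound we show that a faithful layer is close to linear on vectors with up to $t=e^{c/\sqrt\epsilon}$ non-zeros, for $t\leqslant ck$. Together with monotonicity, this forces the response to a typical single input to lie mostly on $O(d/\sqrt{kt})$ neurons. Counting sparse vectors finishes the proof.

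Several ingredients are borrowed. Slow rotation in $\log|x_j|$ is modelled on the quasi-linear maps of Kalton and Peck~\cite{KP}. The dyadic bound on the failure of linearity goes back to Enflo, Lindenstrauss and Pisier~\cite{ELP}. Wiring by independent hash blocks is used as in~\cite{KN}. Same-sign test vectors and the step from sparsity to dimension follow~\cite{AGMS,NN}. The binary code combines the Mazur map~\cite{BL} with random thresholds~\cite{DM}.

We do not use the Hanson-Wright variant of~\cite{Sko}. As stated there, it derives exponential tails from second moments of the random coefficients. This fails for a single coefficient equal to $p^{-1/2}$ with small probability $p$ and to $0$ otherwise.

\section{Preliminaries}

All norms are Euclidean, and in $\R^2$ we write $|z|$. The notation $a\lesssim b$ means $a\leqslant Cb$.

\subsection{Concentration and Counting}

We use two standard inequalities~\cite{BLM}. For independent uniform signs $\sigma_j$ and $\|x\|\leqslant1$, Hoeffding's inequality gives $\Pr[|\langle\sigma,x\rangle|>u]\leqslant2e^{-u^2/2}$. For independent $Y_i$ with $|Y_i|\leqslant b$ and total variance at most $v$, Bernstein's inequality gives $|\sum_i(Y_i-\E Y_i)|\lesssim\sqrt{vu}+bu$ with probability at least $1-2e^{-u}$.

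\begin{lemma}[Counting sparse vectors]\label{lem:count}
Let $0<s\leqslant d$. There are at most $(ed/s)^s$ subsets of $[d]$ of size at most $s$. A family of vectors in $\R^d$ with at most $s$ non-zeros, norms at most $3/2$ and mutual distances at least $1$ has at most $(4ed/s)^s$ members.
\end{lemma}
\begin{proof}
We have $(s/d)^s\sum_{u\leqslant s}\binom du\leqslant(1+s/d)^d\leqslant e^s$. For each support, comparing volumes of balls of radii $1/2$ and $2$ leaves room for at most $4^s$ vectors.
\end{proof}

\subsection{Activation Functions}\label{sec:act}

Given $\epsilon\in(0,1)$ and $K\geqslant1$, put
\[
L=4/\sqrt\epsilon,\qquad B=e^{2L},\qquad\theta_\ell=e^{-\ell L},
\]
and let $J\geqslant2$ be the least such integer with $\theta_J\leqslant1/K$. Then $K\theta_J\geqslant1/B$ and $\epsilon\geqslant1/B$. For $1\leqslant\ell\leqslant J$, let $g_\ell$ be the odd continuously differentiable function whose derivative at $a\geqslant0$ is
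\[
g_\ell'(a)=\begin{cases}\sin\left(\dfrac{\pi\log(a/\theta_\ell)}{2L}\right)&\theta_\ell\leqslant a\leqslant B\theta_\ell,\\[1ex]0&\text{otherwise},\end{cases}
\]
with one exception: $g_J'(a)=1$ for $0\leqslant a\leqslant\theta_{J-1}$. So for $\ell<J$ the function $g_\ell$ is silent up to the threshold $\theta_\ell$ and saturates at $B\theta_\ell$. The last function $g_J$ saturates but has no silent zone. Define
\[
G_\ell(z)=g_\ell(z_1)g_\ell(z_2),\qquad z\in\R^2.
\]
We have $|g_\ell|\leqslant B\theta_\ell$ and $0\leqslant g'_\ell\leqslant1$, and $g'_\ell$ is $(1/\theta_\ell)$-Lipschitz. Hence
\begin{align}\label{eq:G}
|G_\ell(z)|\leqslant\min\{|z|^2,B^2\theta_\ell^2\},\qquad|\nabla G_\ell|\leqslant\sqrt2B\theta_\ell,\qquad\nabla G_\ell\text{ is $2B$-Lipschitz}.
\end{align}
On the disc $|z|\leqslant\theta_\ell$ we have $G_\ell=0$ if $\ell<J$, and $G_\ell(z)=z_1z_2$ if $\ell=J$.

\begin{lemma}[Reconstructing a product]\label{lem:spiral}
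For $a,b\in[-1,1]$,
\[
\Big|\sum_{\ell=1}^Jg_\ell(a)g_\ell(b)-ab\Big|\leqslant\frac\epsilon6(a^2+b^2).
\]
\end{lemma}
\begin{proof}
By oddness and symmetry assume $0\leqslant b\leqslant a$. Let $u(\alpha)=(g'_\ell(\alpha))_{\ell\leqslant J}$. On $[\theta_\ell,\theta_{\ell-1}]$, for $1\leqslant\ell<J$, only coordinates $\ell$ and $\ell+1$ can be non-zero, and they are the sine and cosine of one angle. On $(0,\theta_{J-1}]$ the vector $u$ is the last basis vector. So on $(0,1]$ it is a unit vector, and it is $\frac\pi{2L}$-Lipschitz as a function of $\log\alpha$. Therefore
\begin{align*}
ab-\sum_\ell g_\ell(a)g_\ell(b)&=\int_0^a\!\!\int_0^b\tfrac12\|u(\alpha)-u(\beta)\|^2\,\mathrm d\beta\,\mathrm d\alpha\\
&\leqslant\frac{\pi^2}{8L^2}\int_0^a\!\!\int_0^a\log^2(\alpha/\beta)\,\mathrm d\beta\,\mathrm d\alpha=\frac{\pi^2a^2}{4L^2}.
\end{align*}
The first integral is non-negative, and $\pi^2/(4L^2)=\pi^2\epsilon/64\leqslant\epsilon/6$.
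\end{proof}

\subsection{Functions of Sparse Sums}

Let $v_1,\ldots,v_n\in\R^2$ satisfy $\sum_j|v_j|^2\leqslant2$, and let $S=\sum_jv_j$. Put $Z_t=\sum_j\eta_jv_j$, where the $\eta_j$ are independent Bernoulli variables with mean $t$. Then
\begin{align}\label{eq:Z}
\E Z_t=tS,\qquad\E|Z_t-tS|^2\leqslant2t.
\end{align}
The next lemma says that a sparsely connected neuron responds, on average, as if it saw its inputs one at a time.

\begin{lemma}[Sparse sums]\label{lem:sparse}
Suppose $G:\R^2\to\R$ has an $M$-Lipschitz gradient and agrees with a quadratic form on the disc $|z|\leqslant\theta$, where $0<\theta\leqslant1$. Then for $0<\varphi\leqslant1$
\[
\Big|\frac{\E G(Z_\varphi)}\varphi-\sum_jG(v_j)\Big|\leqslant|S|\sup_{t\leqslant\varphi}\E|\nabla G(Z_t)|+CM\,\frac{\varphi|S|+\sqrt\varphi}\theta.
\]
\end{lemma}
\begin{proof}
Define the Taylor remainder
\[
R(z,v)=G(z+v)-G(z)-\langle v,\nabla G(z)\rangle=\int_0^1\langle v,\nabla G(z+\alpha v)-\nabla G(z)\rangle\,\mathrm d\alpha.
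\]
Note that $R(0,v)=G(v)$. We claim that
\begin{align}\label{eq:R}
|R(z,v)-R(0,v)|\leqslant4M|z||v|^2/\theta.
\end{align}
If $|z|,|v|\leqslant\theta/2$, the left side vanishes, because the remainder of a quadratic form does not depend on $z$. In general the integral formula bounds the left side both by $M|v|^2$ and by $2M|z||v|$. The first bound gives \eqref{eq:R} when $|z|>\theta/2$, and the second when $|v|>\theta/2$.

Let $Z_t^j=Z_t-\eta_jv_j$. The expectation of $G(Z_t)$ is affine in the mean of each $\eta_j$, so
\[
\frac{\mathrm d}{\mathrm dt}\E G(Z_t)=\sum_j\E[G(Z_t^j+v_j)-G(Z^j_t)]=\sum_j\langle v_j,\E\nabla G(Z^j_t)\rangle+\sum_j\E R(Z^j_t,v_j).
\]
Since $\E|Z_t-Z_t^j|=t|v_j|$, the first sum on the right is within $2Mt$ of $\langle S,\E\nabla G(Z_t)\rangle$. By \eqref{eq:Z} we have $\E|Z^j_t|\lesssim t|S|+\sqrt t$. So by \eqref{eq:R} the second sum is within $CM(t|S|+\sqrt t)/\theta$ of $\sum_jG(v_j)$. Average over $t\in[0,\varphi]$ and use $G(0)=0$.
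\end{proof}

\section{Proof of the Upper Bounds}

\subsection{Construction}\label{sec:constr}

For \Cref{thm:upper} take $K=4k$ and independent uniform signs $\sigma_1,\ldots,\sigma_n$. For \Cref{thm:exc} take $K=n$ and all $\sigma_j=1$. Use the activations of \Cref{sec:act}, and set
\[
\kappa=c_0B^{-5},\qquad q_\ell=\Big\lceil\frac{\sqrt K}{\kappa\,\theta_\ell^{3/2}}\Big\rceil,\qquad\varphi_\ell=\frac1{q_\ell},
\]
where $c_0>0$ is a small enough universal constant. In particular
\begin{align}\label{eq:phi}
\varphi_\ell\sqrt K\leqslant\kappa\,\theta_\ell^{3/2}.
\end{align}

The layer has $J$ populations, wired independently of each other and of the signs. Population $\ell$ has $d_\ell$ neurons, and we write $s_\ell=\varphi_\ell d_\ell$ for the expected number of connections it receives from one input. We set $A_{i,j}=\sigma_j$ if input $j$ is connected to neuron $i$, and $A_{i,j}=0$ otherwise. Neurons of population $\ell$ use the activation $g_\ell/\sqrt{s_\ell}$. There are two kinds of wiring.
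\begin{enumerate}[a)]
\item An \emph{independent} population has $d_\ell=\lceil\kappa^{-2}k\,\theta_\ell^{7/4}q_\ell\rceil$ neurons. Each connection is present independently with probability $\varphi_\ell$.
\item A \emph{hashed} population has $s_\ell=\lceil\kappa^{-2}\theta_\ell^{7/4}k/\log k\rceil$ blocks of $q_\ell$ neurons. Each input is connected to one uniformly random neuron in each block, with all choices independent.
\end{enumerate}
For \Cref{thm:upper} with $k\geqslant\kappa^{-100}$, the populations with $\theta_\ell\geqslant k^{-1/20}$ are hashed and the others are independent. Hashed populations have $\ell<J$. In all other cases every population is independent. Hashing serves only to gain the factor $\log k$.

\begin{proposition}[Size]\label{prop:size}
The layer has the size and sparsity stated in \Cref{thm:upper}, or the size stated in \Cref{thm:exc}, respectively. Moreover $|h_i|\leqslant b_i$ for numbers with $\sum_ib_i^2\leqslant e^{C/\sqrt\epsilon}\sqrt K$.
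\end{proposition}
\begin{proof}
Whenever a ceiling above is used, the quantity inside it is at least $1$. So an independent population has
\[
d_\ell\lesssim\kappa^{-3}k\sqrt K\,\theta_\ell^{1/4},\qquad s_\ell\lesssim\kappa^{-2}k\,\theta_\ell^{7/4},
\]
and a hashed population obeys the same bounds divided by $\log k$. The sums over $\ell$ are geometric, and $1/\kappa\leqslant e^{C/\sqrt\epsilon}$. This settles the excitatory case.

If $k<\kappa^{-100}$, then $\log k\leqslant e^{C/\sqrt\epsilon}$, so the denominator in \Cref{thm:upper} is absorbed in the constant. If $k\geqslant\kappa^{-100}$, the independent populations satisfy $\sum\theta_\ell^{1/4}\lesssim k^{-1/80}\lesssim1/\log k$, which again suffices.

Finally take $b_i=B\theta_\ell/\sqrt{s_\ell}$ in population $\ell$. Then $\sum_ib_i^2=B^2\sum_\ell\theta_\ell^2q_\ell\lesssim B^2\sqrt K/\kappa$.
\end{proof}

\subsection{Reduction to Single Populations}

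Fix $x,y$ in the unit ball. From now on we condition on signs that satisfy
\begin{align}\label{eq:signs}
|\langle\sigma,x\rangle|\leqslant\sqrt K,\qquad|\langle\sigma,y\rangle|\leqslant\sqrt K.
\end{align}
For $K=n$ this always holds. For $K=4k$ it fails with probability at most $4e^{-2k}$, by Hoeffding's inequality. We need nothing else from the signs.

Put $v_j=\sigma_j(x_j,y_j)$, so that $\sum_j|v_j|^2\leqslant2$ and $|S|\leqslant\sqrt{2K}$. Let $z_i=((Ax)_i,(Ay)_i)$. This is the sum of $v_j$ over the inputs $j$ connected to neuron $i$. Define
\[
P_\ell=\frac1{s_\ell}\sum_{i\text{ in population }\ell}G_\ell(z_i),\qquad T_\ell=\sum_jG_\ell(v_j).
\]
Then $\langle f(x),f(y)\rangle=\sum_\ell P_\ell$. Since $g_\ell$ is odd, $G_\ell(v_j)=g_\ell(x_j)g_\ell(y_j)$, and \Cref{lem:spiral} gives
\begin{align}\label{eq:target}
\Big|\sum_\ell T_\ell-\langle x,y\rangle\Big|\leqslant\epsilon/3.
\end{align}
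It remains to compare $P_\ell$ with $T_\ell$.

\subsection{Independent Populations}

\begin{proposition}\label{prop:indep}
With probability at least $1-2e^{-2k}$, the sum of $P_\ell-T_\ell$ over the independent populations is at most $\epsilon/3$ in absolute value.
\end{proposition}
\begin{proof}
Consider one population and drop the index $\ell$ from $\theta,\varphi,G$. Each $z_i$ is distributed as $Z_\varphi$, so $\E P_\ell=\E G(Z_\varphi)/\varphi$.

\emph{Bias.} Let $t\leqslant\varphi$. By \eqref{eq:phi} we have $|tS|\leqslant\theta/2$, so \eqref{eq:Z} and Chebyshev's inequality give
\begin{align}\label{eq:silent}
\Pr[|Z_t|>\theta]\leqslant8\varphi/\theta^2.
\end{align}
If $\ell<J$, then $\nabla G$ vanishes on the disc of radius $\theta$. By \eqref{eq:G} and \eqref{eq:silent},
\[
|S|\,\E|\nabla G(Z_t)|\lesssim\sqrt K\cdot B\theta\cdot\varphi/\theta^2=B\varphi\sqrt K/\theta.
\]
If $\ell=J$, we use $|\nabla G(z)|\leqslant2B|z|$ and $\sqrt K\leqslant1/\theta$ instead, which gives
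\[
|S|\,\E|\nabla G(Z_t)|\lesssim B(\varphi\sqrt K+\sqrt\varphi)/\theta.
\]
In both cases \Cref{lem:sparse} and \eqref{eq:phi} yield
\[
|\E P_\ell-T_\ell|\lesssim B\,\frac{\varphi\sqrt K+\sqrt\varphi}\theta\leqslant B\left(\kappa\,\theta^{1/2}+\kappa^{1/2}(K\theta)^{-1/4}\right).
\]
Both terms are geometric in $\ell$, and $K\theta_J\geqslant1/B$. So the total bias is at most $CB^{5/4}\kappa^{1/2}$. This is at most $\epsilon/6$ by the choice of $\kappa$.

\emph{Fluctuation.} We have $\E|G(Z_\varphi)|\leqslant8B^2\varphi$. For $\ell<J$ this follows from \eqref{eq:G} and \eqref{eq:silent}. For $\ell=J$ it follows from $\E|Z_\varphi|^2\leqslant2\varphi+2K\varphi^2\leqslant4\varphi$. Hence $\E G(Z_\varphi)^2\leqslant8B^4\theta^2\varphi$. Since $s_\ell\geqslant\kappa^{-2}k\theta^{7/4}$,
\[
\frac{|G(z_i)|}{s_\ell}\leqslant\frac{B^2\kappa^2}k,\qquad\mathrm{Var}(P_\ell)\leqslant\frac{8B^4\theta^2}{s_\ell}\leqslant\frac{8B^4\kappa^2\theta^{1/4}}k.
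\]
Given the signs, all neurons of these populations are independent. Apply Bernstein's inequality to all of them together, with $u=2k$. The total fluctuation is at most $CB^2\kappa\leqslant\epsilon/6$, with the stated probability.
\end{proof}

\subsection{Hashed Populations}

\begin{proposition}\label{prop:hash}
With probability at least $1-e^{-2k}$, the sum of $|P_\ell-T_\ell|$ over the hashed populations is at most $\epsilon/3$.
\end{proposition}
\begin{proof}
Here $K=4k$ and $k\geqslant\kappa^{-100}$, so taking $c_0$ small makes $k$ larger than any given universal constant. Consider one hashed population and drop the index from $\theta,\varphi,s,G$. Let $u=\lceil60k/\log k\rceil$.

Call an input $j$ \emph{heavy} if $|v_j|>k^{-1/10}$, and \emph{light} otherwise. The number $H$ of heavy inputs is at most $2k^{1/5}$. Since $\theta\geqslant k^{-1/20}$, light inputs have $G(v_j)=0$.

\emph{Collisions.} In each block, place the heavy inputs one after another. A \emph{collision} is a placement on a neuron which already holds a heavy input. Each of the $sH$ placements is a collision with conditional probability at most $H\varphi$. We have $s/u\leqslant\kappa^{-2}$ and $\varphi\leqslant\kappa/(2\sqrt k)$. So the probability of $u$ or more collisions is at most
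\[
\binom{sH}u(H\varphi)^u\leqslant\Big(\frac{esH^2\varphi}u\Big)^u\leqslant\Big(\frac{2e\,k^{-1/10}}\kappa\Big)^u\leqslant k^{-u/20}\leqslant e^{-3k}.
\]

\emph{Noise.} Let $w_i\in\R^2$ be the contribution of the light inputs to $z_i$. Call neuron $i$ \emph{noisy} if a coordinate of $w_i$ exceeds $2\kappa\theta^{3/2}$ in absolute value. Put $\mu=k^{1/10}$. Take a set $U$ of neurons in one block, and for each $i\in U$ a vector $\mu_i\in\{(\pm\mu,0),(0,\pm\mu)\}$. Then
\begin{align*}
\E\exp\Big(\sum_{i\in U}\langle\mu_i,w_i\rangle\Big)&=\prod_{j\text{ light}}\Big(1+\varphi\sum_{i\in U}\big(e^{\langle\mu_i,v_j\rangle}-1\big)\Big)\\
&\leqslant^{(a)}\exp\Big(|U|\,\varphi\big(\mu(\sqrt K+\sqrt H)+\mu^2\big)\Big)\\
&\leqslant^{(b)}\exp\Big(|U|\big(\tfrac32\mu\kappa\theta^{3/2}+1\big)\Big).
\end{align*}
Step (a) uses $e^a-1\leqslant a+a^2$ for $|a|\leqslant1$, condition \eqref{eq:signs}, and the fact that heavy inputs contribute at most $\sqrt H$ to either coordinate of $S$. Step (b) uses $H\leqslant K/4$, $\varphi\mu^2\leqslant1$ and \eqref{eq:phi}.

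We have $\mu\kappa\theta^{3/2}\geqslant k^{1/10-1/100-3/40}\geqslant k^{1/100}$. Markov's inequality and a union bound over the vectors $\mu_i$ show that all neurons of $U$ are noisy with probability at most $(4e\cdot\exp(-k^{1/100}/2))^{|U|}$. The blocks are independent, so this also holds when $U$ meets several blocks. The population has at most $k^2$ neurons. Therefore the probability of $u$ or more noisy neurons is at most
\[
\big(4ek^2\exp(-k^{1/100}/2)\big)^u\leqslant k^{-u}\leqslant e^{-3k}.
\]

\emph{Error.} Suppose there are fewer than $u$ collisions and fewer than $u$ noisy neurons. Every input appears exactly once in each block, so
\[
s(P_\ell-T_\ell)=\sum_i\Big(G(z_i)-\sum_{\text{heavy }j\text{ connected to }i}G(v_j)\Big).
\]
Call a neuron \emph{bad} if it is noisy or holds at least two heavy inputs. There are at most $2u$ bad neurons, and together they hold at most $3u$ heavy placements. They contribute at most $5uB^2\theta^2$ to the sum.

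Every other neuron has $|w_i|\leqslant2\sqrt2\kappa\theta^{3/2}\leqslant\theta/2$. If it holds no heavy input, it contributes $0$. If it holds the heavy input $j$, it contributes $G(v_j+w_i)-G(v_j)$, which is at most $4B\kappa\theta^{5/2}$ in absolute value by \eqref{eq:G}. This difference vanishes unless $|v_j|>\theta/2$, and there are at most $8/\theta^2$ such $j$. Altogether
\[
|P_\ell-T_\ell|\leqslant32B\kappa\theta^{1/2}+5uB^2\theta^2/s\lesssim B\kappa\theta^{1/2}+B^2\kappa^2\theta^{1/4}.
\]
The sum over $\ell$ is at most $CB\kappa\leqslant\epsilon/3$. There are at most $\log k$ hashed populations, so the failure probability is at most $2e^{-3k}\log k\leqslant e^{-2k}$.
\end{proof}

\subsection{Concluding the Upper Bounds}

By \eqref{eq:target}, \Cref{prop:indep} and \Cref{prop:hash}, inequality \eqref{eq:faithful} holds except with probability $7e^{-2k}\leqslant\delta$. This includes the failure of \eqref{eq:signs}. Together with \Cref{prop:size}, it proves \Cref{thm:upper} and the first part of \Cref{thm:exc}.

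\section{Proof of the Lower Bounds}

\subsection{Reduction to Odd Activations}

Our hard sets are symmetric, that is $\X=-\X$. If a Dale layer $f$ is $\epsilon$-faithful on such a set, then so is $F(x)=(f(x)-f(-x))/2$, as one sees by expanding the inner product into four terms. The map $F$ is a Dale layer with the same matrix, and its activations $(h_i(z)-h_i(-z))/2$ are odd and non-decreasing. Hence
\begin{align}\label{eq:mono}
|(Ax)_i|\leqslant|(Ax')_i|\quad\Longrightarrow\quad|F_i(x)|\leqslant|F_i(x')|.
\end{align}

\subsection{Near-Linearity on Sparse Inputs}

Call a unit vector \emph{flat} if its non-zero entries have equal absolute values.

\begin{proposition}\label{prop:linear}
Let $t=2^r$, let $j_1,\ldots,j_t$ be distinct inputs, and let $F$ be odd and $\epsilon$-faithful on the flat vectors supported on these inputs. For independent uniform signs $\xi_a$ put
\[
x=\frac1{\sqrt t}\sum_{a=1}^t\xi_ae_{j_a},\qquad y=\frac1{\sqrt t}\sum_{a=1}^t\xi_aF(e_{j_a}).
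\]
Then $(\E\|F(x)-y\|^2)^{1/2}\leqslant(1+\sqrt2)\,r\sqrt\epsilon$.
\end{proposition}
\begin{proof}
For a dyadic interval $I\subseteq[t]$ let $x_I=|I|^{-1/2}\sum_{a\in I}\xi_ae_{j_a}$. If $I$ has halves $I'$ and $I''$, put
\[
D_I=F(x_I)-\big(F(x_{I'})+F(x_{I''})\big)/\sqrt2.
\]
The same combination of $x_I,x_{I'},x_{I''}$ is zero. Expanding the square and using \eqref{eq:faithful} therefore gives $\|D_I\|^2\leqslant(1+\sqrt2)^2\epsilon$. By telescoping,
\[
F(x)-y=\sum_{h=1}^r\ \sum_{|I|=2^h}\sqrt{|I|/t}\;D_I.
\]
For fixed $h$ the vectors $D_I$ are independent, and they have mean zero because $F$ is odd. The squared weights sum to $1$. So each inner sum has second moment at most $(1+\sqrt2)^2\epsilon$. The triangle inequality over $h$ finishes the proof.
\end{proof}

\subsection{Sparsity of Responses}

\begin{proposition}\label{prop:response}
Let $\epsilon\leqslant1/1600$, and let $F$ be a Dale layer with $d$ neurons and odd activations. Let $P$ be a set of $K$ inputs of the same sign. Let $t=2^r$, where the integer $r\geqslant0$ satisfies $r\leqslant1/(100\sqrt\epsilon)$ and $t\leqslant K/25600$. Suppose $F$ is $\epsilon$-faithful on the set formed by $p=\mathbf1_P/(40\sqrt K)$ and all flat vectors with at most $t$ non-zeros and support in $P$.

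Then for at least a third of the inputs $j\in P$ there is a set of at most $240d/\sqrt{Kt}$ neurons outside which $F(e_j)$ has norm at most $0.15$.
\end{proposition}
\begin{proof}
Replacing $A$ by $-A$ only negates $F$, so assume the columns in $P$ are non-negative. Define
\[
W_i=\sum_{j\in P}A_{i,j},\qquad\tau_i=(Ap)_i=\frac{W_i}{40\sqrt K},\qquad V_j=\{i:A_{i,j}>\tau_i\sqrt t/2\}.
\]
Choose distinct $j_1,\ldots,j_t\in P$ uniformly at random. By Markov's inequality, each neuron lies in $V_{j_1}$ with probability at most $80/\sqrt{Kt}$. Thus
\begin{align}\label{eq:V}
\E|V_{j_1}|\leqslant80d/\sqrt{Kt}.
\end{align}

Take $x,y$ as in \Cref{prop:linear}, and consider the set of weakly driven neurons
\[
Q=\Big\{i:\sum_{a=1}^tA_{i,j_a}\leqslant\tau_i\sqrt t\Big\}.
\]
For $i\in Q$ we have $|(Ax)_i|\leqslant\tau_i$. By \eqref{eq:mono}, the restriction of $F(x)$ to $Q$ has norm at most $\|F(p)\|\leqslant\sqrt2/40$. With \Cref{prop:linear} this gives
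\[
\Big(\E\sum_{i\in Q}y_i^2\Big)^{1/2}\leqslant\frac{\sqrt2}{40}+\frac{1+\sqrt2}{100}\leqslant0.06.
\]
The set $Q$ does not depend on the signs $\xi_a$, and it is symmetric in $j_1,\ldots,j_t$. Therefore
\begin{align}\label{eq:Q}
\E\sum_{i\in Q}F_i(e_{j_1})^2=\E\sum_{i\in Q}y_i^2\leqslant0.0036.
\end{align}

Now condition on $j_1$ and take $i\notin V_{j_1}$. If $W_i=0$, then $i\in Q$. Otherwise, $i\notin Q$ requires $\sum_{a\geqslant2}A_{i,j_a}>\tau_i\sqrt t/2$. This sum has conditional mean at most $\frac{t-1}{K-1}W_i\leqslant tW_i/K$, so
\[
\Pr[i\notin Q\mid j_1]\leqslant80\sqrt{t/K}\leqslant1/2.
\]
With \eqref{eq:Q} we obtain
\begin{align}\label{eq:res}
\E\sum_{i\notin V_{j_1}}F_i(e_{j_1})^2\leqslant0.0072.
\end{align}
By Markov's inequality, for at least a third of the values of $j_1$ the quantities in \eqref{eq:V} and \eqref{eq:res} are both at most three times the stated bounds. Finally, $3\cdot0.0072\leqslant0.15^2$.
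\end{proof}

\begin{proposition}\label{prop:pack}
Let $K\geqslant240^2$, $1\leqslant t\leqslant K$ and $\epsilon\leqslant1/1600$. Suppose $F$ is $\epsilon$-faithful on $M$ distinct basis vectors, each of which satisfies the conclusion of \Cref{prop:response}. Then
\[
d\geqslant\frac{\sqrt{Kt}\,\log M}{240\log K}.
\]
\end{proposition}
\begin{proof}
Let $s=240d/\sqrt{Kt}\leqslant d$, and restrict each $F(e_j)$ to its set of at most $s$ neurons. The restricted vectors have norms at most $\sqrt{1+\epsilon}$ and mutual distances at least $\sqrt{2-4\epsilon}-0.3\geqslant1$. By \Cref{lem:count}, $\log M\leqslant s\log(4ed/s)\leqslant s\log K$.
\end{proof}

\subsection{Concluding the Lower Bounds}

\begin{proof}[Proof of \Cref{thm:lower}]
Let $K=\lfloor\log N/\log36\rfloor$, and take $2^K$ disjoint groups of $2K$ coordinates. Let $\X$ consist of all flat vectors supported within one group, together with their multiples by $1/40$. This set is symmetric. It has at most $2\cdot2^K\cdot9^K\leqslant N$ points and uses at most $N$ coordinates.

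Given an $\epsilon$-faithful Dale layer, pass to its odd part. Every group contains $K$ inputs of the same sign. Apply \Cref{prop:response} to them with the largest allowed $t$, which satisfies
\[
t\geqslant\tfrac12\min\{2^{1/(100\sqrt\epsilon)},K/25600\}.
\]
Choose one input with a sparse response from each group. \Cref{prop:pack} with $M=2^K$ gives $d\geqslant c\sqrt t\,K^{3/2}/\log K$, as required.
\end{proof}

\begin{proof}[Proof of the second part of \Cref{thm:exc}]
Take the points $\pm e_j$ and $\pm\mathbf1/(40\sqrt n)$. Apply \Cref{prop:response} to the odd part of the layer, with $P=[n]$, $K=n$ and $t=1$. Then apply \Cref{prop:pack} with $M\geqslant n/3$.
\end{proof}

\begin{remark}[The linear case]
For a linear layer all $D_I$ vanish, so the condition $r\leqslant1/(100\sqrt\epsilon)$ is not needed. Then $t$ can be of order $K$, and we recover the order $\log^2N/\log\log N$ of \Cref{thm:agms}.
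\end{remark}

\section{Proof for Binary Neurons}

\subsection{From Rates to Spikes}

\begin{proof}[Proof of \Cref{thm:binary}(i)]
By \Cref{sec:constr} with $\delta=N^{-2}$, there is a Dale layer $F$ with continuous activations which is $(\epsilon^2/100)$-faithful on $\X$. By \Cref{prop:size} we have $|F_i|\leqslant b_i$, where $V=\sum_ib_i^2\leqslant e^{C/\epsilon}\sqrt{\log N}$.

Put $\Phi_i=F_i|F_i|$. All real $a,b$ satisfy
\[
\tfrac12(a-b)^2\leqslant\big|\,a|a|-b|b|\,\big|\leqslant(|a|+|b|)\,|a-b|.
\]
Sum over the coordinates, and use the Cauchy-Schwarz inequality and faithfulness. For $x,y\in\X$ we get
\[
\tfrac12\|x-y\|^2-\epsilon/2\leqslant\|\Phi(x)-\Phi(y)\|_1\leqslant2\|x-y\|+\epsilon/2.
\]

Sample a binary neuron as follows. Pick $i$ with probability $b_i^2/V$, pick $\tau$ uniformly in $[-b_i^2,b_i^2]$, and output $\mathbf1[\Phi_i(x)>\tau]$. Since $\Phi_i$ is a continuous non-decreasing function of $(Ax)_i$, on the unit ball this is a threshold neuron whose weights are row $i$ of $A$. It separates $x$ from $y$ with probability $\|\Phi(x)-\Phi(y)\|_1/(2V)$.

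Let $f$ consist of $d=\lceil CV\epsilon^{-2}\log N\rceil$ independent such neurons, and let $\lambda=2V/d$. Repeating rows preserves sign-consistency. The variable $\lambda\Ham(f(x),f(y))$ has mean $\|\Phi(x)-\Phi(y)\|_1\leqslant5$, summands at most $\lambda$ and variance at most $5\lambda$. By Bernstein's inequality it is within $\epsilon/2$ of its mean, except with probability $N^{-2}$. A union bound over pairs completes the proof.
\end{proof}

\subsection{Counting Spike Patterns}

\begin{proof}[Proof of \Cref{thm:binary}(ii)]
Let $K=\lfloor\log N/\log100\rfloor$, and take $2^K$ disjoint groups of $2K$ coordinates. For a $K$-subset $P$ of a group put $p_P=\rho\mathbf1_P/\sqrt{2K}$. The hard set consists of $0$, the basis vectors of these coordinates, and the vectors $p_P+p_{P'}$ with $P,P'$ from different groups. It has at most $100^K\leqslant N$ points.

Fix a binary Dale layer that meets the requirement. At least $2^{K-1}$ groups contain a $K$-subset of one common sign. Fix one such subset $P$ in each of these groups. Let $T(x)$ be the set of neurons whose output at $x$ differs from their output at $0$. For non-negative $x,x'$ supported on the chosen subsets, $(Ax)_i$ and $(Ax')_i$ have the same sign. So if $i\in T(x)$ and $|(Ax)_i|\leqslant|(Ax')_i|$, then $i\in T(x')$.

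It follows that for $j\in P$, every neuron in $T(e_j)\setminus T(p_P)$ has $|A_{i,j}|>|(Ap_P)_i|$. For a given neuron this holds for at most $\sqrt{2K}/\rho$ inputs $j\in P$. Hence some $j\in P$ satisfies
\[
|T(e_j)\setminus T(p_P)|\leqslant s,\qquad s=\frac{\sqrt2\,d}{\rho\sqrt K}.
\]
Suppose two groups, with choices $(P,j)$ and $(P',j')$, give the same set. Then
\[
T(e_j)\,\triangle\,T(e_{j'})\subseteq T(p_P)\cup T(p_{P'})\subseteq T(p_P+p_{P'}).
\]
So the pair $e_j,e_{j'}$, at distance $\sqrt2$, has Hamming distance at most that of the pair $0,p_P+p_{P'}$, at distance $\rho$. This is excluded, so the sets are distinct. For large $N$ we have $s\leqslant d$, and \Cref{lem:count} gives $2^{K-1}\leqslant(ed/s)^s\leqslant K^s$. Thus $d\geqslant c\rho K^{3/2}/\log K$.
\end{proof}

\begin{remark}[The square in \Cref{thm:binary}(i) is necessary]
Among $2w$ inputs there is a set $P$ of $w$ with the same sign. We can walk from $0$ to $\mathbf1_P/\sqrt w$ in $w$ coordinate steps of length $w^{-1/2}$, or in $w$ diagonal steps of length $w^{-1}$. Along either path each binary neuron changes its output at most once, so the two total Hamming lengths are equal. Hence some pair at distance $w^{-1}$ differs in at least as many bits as some pair at distance $w^{-1/2}$, however many neurons are used.
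\end{remark}

\section{Conclusion}

For a small fixed additive error in inner products, the cost of Dale's law over unconstrained compression is a factor of order $\sqrt{\log N}/\log\log N$ once neurons have thresholds and saturation. For linear neurons the factor is at least of order $\log N/\log\log N$. No choice of monotone activations improves on our bound in the worst case. We leave open the optimal size when the input dimension is much smaller than any power of $N$, the constant in the exponent $\Theta(1/\sqrt\epsilon)$, and the remaining factor $\log\log N$ for binary neurons.

\end{document}
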